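# The Price of Causality in Selecting Contraction Metrics via Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much conditioning is lost when a contraction metric must be selected along a trajectory without knowledge of the future, as in the CV-STEM framework. Time is discrete, and the metric serves either a given closed loop or an observer designed together with it. Greedy minimization of the condition number bound is shown to diverge on a planar time-invariant system that has a constant metric. We replace the greedy objective by a convex one that still uses only the previous metric and the current system matrices. If an unknown constant metric of condition number $\chi$ exists in dimension $n$, the new update attains the same contraction rate with condition number at most $\chi(1+n\log\chi+\sqrt{2n\log\chi})$. For observers, the factor $n\log\chi$ is optimal among causal rules, including its leading constant, as $\chi\to\infty$ with $\log\chi=o(n)$. For observers with $n\ge3$ and $2\le\chi\le2^n$, we also determine, up to universal constants, the trade-off between conditioning and rate when the unknown metric drifts. For given closed loops with $n\ge3$ and $\chi\ge2$, our bounds agree up to a factor $O(\log\chi)$.

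## I. Introduction

The mean squared error bound obtained from a contraction metric is proportional to its condition number over the whole trajectory. Minimizing this number is an infinite-horizon problem whose data depend on states not yet visited. The CV-STEM method of Tsukamoto and Chung [1] therefore minimizes its current value, subject to a contraction constraint that links the new metric to the previous one. We ask what this substitution costs, and how much of the cost every causal method must pay.

### A. Contributions

We compare causal rules with a reference metric chosen in hindsight. The reference has condition number at most $\chi$ and changes by a relative amount at most $v$ per step. Its contraction factor is $1-\delta$ times the one required of the rule.

1) *Greedy selection can be arbitrarily bad.* On a planar time-invariant system with $\chi\ge2$, every greedy rule loses a factor of order at least $1/\delta$, and it diverges if $\delta=0$. The backward-difference program of [1], solved accurately, diverges exponentially on the double integrator under sufficiently fast sampling.

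2) *A different convex objective removes this defect for given closed loops and for observers.* For $v=\delta=0$, one update is simultaneously nonincreasing in Stein's loss to every valid reference. It loses at most a factor $1+n\log\chi+\sqrt{2n\log\chi}$. It needs neither $\chi$ nor past system matrices.

3) *For observers, the remaining loss is due to causality.* If $n\ge3$, $2\le\chi\le2^n$, and $\delta\le1/2$, the best factor achievable by a causal rule has order
$$\min\{n\log\chi+nv/\delta,\ 1/\delta\}.$$
For $v=\delta=0$, it is $(1+o(1))n\log\chi$ as $\chi\to\infty$ with $\log\chi=o(n)$. For given closed loops, we prove the lower bound with $n$ in place of $n\log\chi$. An example shows that the factor $n$ also occurs in the actual mean squared error.

4) *The guarantee for constant references extends* to noisy measurements and, for given closed loops, to backward differences with any sampling period.

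The positive results do not cover joint synthesis of the metric and a state feedback gain. We also leave open whether $\log\chi$ is necessary for given closed loops, and the exact order for $\chi>2^n$.

### B. Related Work

Contraction analysis was introduced in [2] and extended to stochastic systems in [3]. Convex selection of metrics was developed for observers in [4] and for controllers in [1]. The later work [5] optimizes the metric offline along precomputed trajectories, which is our benchmark. See [6] for a survey. To our knowledge, the causal and hindsight optima have not been compared quantitatively.

The classical causal metric is the inverse covariance of a Kalman filter [7], weighted exponentially to prescribe a rate [8]. The standard argument for it gives the factor $1/\delta$, as recalled in Lemma 4, and gives nothing at the rate of the reference. Forward Riccati equations [9], covariance constraints [10], and convex body chasing [11] have been used to stabilize time-varying systems online. Those works concern stabilization rather than the conditioning of a certificate.

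Our potential is Stein's loss, familiar from the analysis of quasi-Newton methods [12]. Its closest earlier use is by Makarychev, Manoj, and Ovsiankin [13]. They enclose a stream of points in growing ellipsoids and show that this loss, measured to any enclosing ellipsoid, never increases. Their squared approximation factor also has the form of a dimension times a logarithm. Here the dynamics can flatten the ellipsoid, which must then be inflated again. Their minimum-volume update becomes a greedy rule in this setting and fails by Theorem 1. We obtain a suitable update by exchanging a minimum and a maximum, a standard device in online learning [14].

### C. Paper Organization

Section II formulates the problem and analyzes greedy rules. Section III constructs the new update, and Sec. IV proves the lower bounds. Section V contains extensions, and Sec. VI concludes.

### D. Notation

We write $\|z\|_N^2=z^\top Nz$, and $\|\cdot\|$ for the Euclidean or induced norm. The eigenvalues $\lambda_i(S)$ are in decreasing order. The positive part of a symmetric matrix $S$ is $S_+$, and its Moore–Penrose inverse is $S^\dagger$. Logarithms are natural unless a base is shown. We set $1/0=\infty$, and $v/\delta=0$ whenever $v=0$.

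## II. Causal Contraction Metrics

### A. Problem Formulation

Consider the error dynamics in $\mathbb R^n$
$$e_k=F_ke_{k-1}+w_k,\qquad F_k=A_k-L_kC_k,\qquad k\ge1, \tag{1}$$
where the *data* $(A_k,C_k)$ are known when the gain $L_k$ is chosen. There are two cases.

- For a *given closed loop*, $C_k=0$ and $A_k$ is a state-dependent coefficient matrix of the tracking error, evaluated along the trajectory.
- For an *observer*, $A_k$ and $C_k$ are the current system and output matrices.

Fix $\rho\in(0,1)$. A sequence $W_0,W_1,\dots$ is a *certificate* if, for some gains $L_k$,
$$W_k\succeq I\quad(k\ge0),\qquad F_kW_{k-1}F_k^\top\preceq\rho W_k\quad(k\ge1). \tag{2}$$
The contraction metric is $M_k=W_k^{-1}$. As in [1], its condition number is measured by $\sup_k\lambda_{\max}(W_k)$. The following standard lemma eliminates the gain.

**Lemma 1.** Let $W',W\succ0$ and $\rho>0$, where $A$ may be rectangular. Put
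$$L=AW'C^\top(CW'C^\top)^\dagger,\qquad P=\rho^{-1}(A-LC)W'(A-LC)^\top .$$
The following are equivalent:

(a) $FW'F^\top\preceq\rho W$ for some $F=A-L'C$;

(b) $\|Az\|_{W^{-1}}^2\le\rho\|z\|_{W'^{-1}}^2$ for all $z\in\operatorname{Ker}C$;

(c) $W\succeq P$.

*Proof:* The inequality in (a) says that $\|W^{-1/2}FW'^{1/2}\|^2\le\rho$. Equivalently, $\|Fz\|_{W^{-1}}^2\le\rho\|z\|_{W'^{-1}}^2$ for all $z$. Since $F=A$ on $\operatorname{Ker}C$, (a) implies (b).

Next, $A-LC=A\Pi$, where $\Pi=I-W'C^\top(CW'C^\top)^\dagger C$ is the $W'^{-1}$-orthogonal projector onto $\operatorname{Ker}C$. Applying (b) to $\Pi z$ gives (a) with $L'=L$, which is (c). Finally, (c) is a special case of (a). ∎

From now on, $L_k$ and $P_k$ denote these matrices for $(A_k,C_k,W_{k-1})$. Thus (2) reads $W_k\succeq I$ and $W_k\succeq P_k$.

A *causal rule* is a deterministic rule that outputs a certificate in which $W_k$ depends only on the data up to time $k$. Causality is what makes the usual mean squared estimate valid.

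**Lemma 2.** Let $e_{k-1},A_k,C_k,W_{k-1},W_k$ be measurable with respect to the past $\mathcal F_{k-1}$. Suppose that $E\|e_0\|^2<\infty$, $E[w_k\mid\mathcal F_{k-1}]=0$, and $E\|w_k\|^2\le g^2$. If (2) holds and $W_k\preceq\Lambda I$ almost surely for all $k$, then
$$E\|e_k\|^2\le\Lambda\Big(\rho^kE\|e_0\|^2+\frac{g^2}{1-\rho}\Big). \tag{3}$$

*Proof:* The cross term $w_k^\top M_kF_ke_{k-1}$ has zero mean. Hence $E\|e_k\|_{M_k}^2\le\rho E\|e_{k-1}\|_{M_{k-1}}^2+g^2$. Iterate and use $\Lambda^{-1}I\preceq M_k\preceq I$. ∎

We now define the benchmark. Let $\chi\ge1$, $v\ge0$, and $\delta\in[0,1/2]$. Let $\mathcal N_k$ be the compact convex set of pairs $(N',N)$ of symmetric matrices satisfying
$$\begin{gathered}0\preceq N'\preceq I,\qquad 0\preceq N\preceq I,\qquad (1+v)^{-1}N'\preceq N\preceq(1+v)N',\\ \|A_kz\|_N^2\le(1-\delta)\rho\,\|z\|_{N'}^2\quad\text{for all }z\in\operatorname{Ker}C_k .\end{gathered} \tag{4}$$
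A *reference* is a sequence $N_k\succeq\chi^{-1}I$ with $(N_{k-1},N_k)\in\mathcal N_k$ for all $k\ge1$. It may depend on all the data. It is constant if $v=0$, and its variation is unrestricted if $v\ge\chi-1$.

The *price of causality* is
$$\mathcal P(n,\chi,v,\delta)=\inf_{\text{causal rules}}\ \sup_{\text{data with a reference}}\ \sup_k\frac{\lambda_{\max}(W_k)}{\chi}. \tag{5}$$
The rules in (5) may know all parameters and remember all past data. We write $\mathcal P_0\le\mathcal P$ for the price when every $C_k$ is zero. Rescaling $A_k$ shows that neither price depends on $\rho$.

### B. Main Result 1: Failure of Greedy Selection

A rule is *greedy* if each $W_k$, $k\ge1$, minimizes $\lambda_{\max}(W)$ subject to $W\succeq I$ and $W\succeq P_k$. Ties may be broken arbitrarily.

**Theorem 1.** Let $\chi>1$, $s=(\chi^{1/2}-\chi^{-1/2})/2$, $C_k=0$, and
$$A_k=\sqrt{(1-\delta)\rho}\begin{bmatrix}1&s\\0&0\end{bmatrix}.$$
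These data have a constant reference. Nevertheless, for every $W_0\succeq I$, every greedy rule satisfies
$$\frac{\lambda_{\max}(W_k)}{\chi}\ge\frac{(1-1/\chi)^2}{4}\sum_{j=1}^{k-1}(1-\delta)^j .$$

*Proof:* The form $(z_1+sz_2)^2+(1+s^2)z_2^2$ satisfies the contraction inequality in (4). Its matrix has trace $2(1+s^2)$ and determinant $1+s^2$. Since $4(1+s^2)=\chi+2+1/\chi$, its condition number is $\chi$. A multiple of it is therefore a reference.

We have $P_k=\operatorname{diag}(r_k,0)$ with $r_k=(1-\delta)[1\ \ s]W_{k-1}[1\ \ s]^\top$. The greedy value is $\Lambda_k=\max\{1,r_k\}$, and feasibility gives $(W_k)_{11}\ge\Lambda_k$. Thus $(W_k)_{11}=\lambda_{\max}(W_k)$, which forces $(W_k)_{12}=0$. Since $(W_k)_{22}\ge1$, we get $\Lambda_{k+1}\ge(1-\delta)(\Lambda_k+s^2)$ for $k\ge1$. Iteration proves the claim. ∎

The same suppression of off-diagonal entries occurs in the controller program of [1]. Take a linear plant $(A,B)$, unit input weight, rate $\alpha>0$, and a backward difference of step $h>0$. The program, with given constants $c_1,\alpha_g\ge0$, is
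$$\begin{aligned}\inf_{W,\Lambda,\ \nu,\tilde\gamma>0}\ &\Lambda+c_1\Lambda^2/\nu\quad\text{s.t.}\quad I\preceq W\preceq\Lambda I,\\ &(W-W_{k-1})/h\succeq AW+WA^\top+\tilde\gamma I-\nu BB^\top,\\ &\tilde\gamma I+\nu BB^\top\succeq2\alpha W+(2\alpha_g/\nu)W^2 .\end{aligned} \tag{6}$$
The infimum need not be attained, so we allow approximate solutions.

**Proposition 1.** Let $A=\begin{bmatrix}0&1\\0&0\end{bmatrix}$, $B=\begin{bmatrix}0\\1\end{bmatrix}$, and $h\le\min\{\alpha,1/\alpha\}/10$. The constraints of (6) admit a constant solution $W=W_{k-1}$. However, if $W_0\succeq I$ and each $W_k$ comes from a feasible point within a factor $1+h^2$ of the infimum, then $\lambda_{\max}(W_k)\ge(1+\alpha h)^k$.

*Proof:* See the Appendix. ∎

*Remark 1:* The simulations in [1] use $\alpha=10^{-3}$ with nominal sampling periods $0.1$ and $0.5$, so they lie outside this regime. Proposition 1 also does not conflict with the stability theorem of [1], which assumes a bounded metric. It shows that greedy selection need not produce one.

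## III. Main Result 2: A Convex Update that Competes with Every Reference

### A. Objective Function

Define
$$\ell(N,W)=\operatorname{Tr}(NW)-\log\det W-n .$$
This function is affine in $N$ and strictly convex in $W\succ0$. For $N\succ0$, Stein's loss is
$$D(N,W)=\ell(N,W)-\log\det N=\sum_i\varphi(\lambda_i(NW)),\qquad\varphi(t)=t-1-\log t\ge0. \tag{7}$$
If the reference were known, this loss could be kept from increasing.

**Lemma 3.** Let $(N',N)\in\mathcal N_k$ be a positive definite pair. There is a $W$ with $W\succeq I$, $W\succeq P_k$, and
$$D(N,W)\le(1-\delta)D(N',W_{k-1}).$$

*Proof:* Apply Lemma 1 to $N'^{-1}$ and $N^{-1}$ with the factor $(1-\delta)\rho$. It gives $F=A_k-L'C_k$ such that
$$T=((1-\delta)\rho)^{-1/2}N^{1/2}FN'^{-1/2}$$
has norm at most one. Put
$$S'=N'^{1/2}W_{k-1}N'^{1/2},\qquad S=(1-\delta)TS'T^\top,\qquad W=N^{-1/2}\big(I+(S-I)_+\big)N^{-1/2}.$$
Then $W\succeq N^{-1}\succeq I$ and $W\succeq N^{-1/2}SN^{-1/2}=\rho^{-1}FW_{k-1}F^\top$. By Lemma 1, $W\succeq P_k$.

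The nonzero eigenvalues of $TS'T^\top$ are those of $S'^{1/2}T^\top TS'^{1/2}\preceq S'$. Hence $\lambda_i(S)\le(1-\delta)\lambda_i(S')$. The function $\psi(t)=\varphi(\max\{t,1\})$ is convex and nondecreasing, with $\psi(0)=0$ and $\psi\le\varphi$. Therefore
$$D(N,W)=\sum_i\psi(\lambda_i(S))\le(1-\delta)\sum_i\varphi(\lambda_i(S'))=(1-\delta)D(N',W_{k-1}).\qquad∎$$

### B. Convex Optimization Formulation

The matrix in Lemma 3 depends on the unknown reference. Because $\ell$ is affine in $N$, a minimax argument removes this dependence. Set $W_0=I$ and
$$W_k=\operatorname*{arg\,min}_{W\succeq I,\ W\succeq P_k}J_k(W),\qquad J_k(W)=\max_{(N',N)\in\mathcal N_k}\big[\ell(N,W)-(1-\delta)\ell(N',W_{k-1})\big]. \tag{8}$$
This convex program has the same constraints as the greedy one. It involves only $W_{k-1}$, the current data, and the parameters $\rho,v,\delta$. Let $R(b)=1+b+\sqrt{2b}$.

**Theorem 2.** Suppose that the data have a reference and that $v/\delta<\infty$. Then (8) has a unique solution at each step, and $J_k(W_k)\le nv$. For every reference and every $k$,
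$$W_k\preceq R\big(\log\det N_k^{-1}+nv/\delta\big)\,N_k^{-1}\preceq\chi\,R(n\log\chi+nv/\delta)\,I. \tag{9}$$
If $v=\delta=0$, then $D(N,W_k)$ is nonincreasing in $k$ for all references $N$ simultaneously.

*Proof:* We first bound the optimal value and then the eigenvalues.

a) *The optimal value.* Fix a reference $(N_j)$. The function $J_k$ is continuous and strictly convex. It is coercive on $W\succeq I$ because $\ell(N_k,\cdot)$ is. Hence the minimizer exists and is unique.

For each positive definite pair in $\mathcal N_k$, Lemma 3 and (7) give a feasible $W$ at which the bracket in (8) is at most
$$\log\det N-(1-\delta)\log\det N'\le n\log(1+v)+\delta\log\det N'\le nv. \tag{10}$$

For $\eta\in(0,1)$, let $\mathcal N^\eta=(1-\eta)\mathcal N_k+\eta(N_{k-1},N_k)$. This is a compact convex subset of $\mathcal N_k$. It consists of positive definite pairs and contains $(N_{k-1},N_k)$.

Sion's theorem [15] permits exchanging the infimum and supremum of a continuous convex–concave function on two convex sets, one of which is compact. Together with (10), it gives a feasible $W^\eta$ whose bracket is at most $nv+\eta$ on all of $\mathcal N^\eta$. Coercivity of $\ell(N_k,\cdot)$ bounds $W^\eta$ uniformly in $\eta$. Any limit point as $\eta\to0$ is feasible and has $J_k\le nv$.

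b) *The eigenvalues.* For any reference, part a) gives
$$\ell(N_k,W_k)\le(1-\delta)\ell(N_{k-1},W_{k-1})+nv .$$
For $v=\delta=0$, this is the claimed monotonicity. Since $\ell(N_0,I)=\operatorname{Tr}N_0-n\le0$, we have $\ell(N_k,W_k)\le nv/\delta$. By (7), each eigenvalue $t$ of $N_kW_k$ satisfies
$$\varphi(t)\le b:=\log\det N_k^{-1}+nv/\delta .$$
The inequality $R(b)\le\exp(\sqrt{2b})$ gives $\varphi(R(b))\ge b$. Since $\varphi$ increases on $[1,\infty)$, it follows that $t\le R(b)$. This proves (9). ∎

*Remark 2:* Let $v=\delta=0$, and let the columns of $U$ be a basis of $\operatorname{Ker}C_k$. Dualizing the inner maximum turns (8) into the determinant maximization problem
$$\begin{aligned}\inf_{W,\ Y\succeq0,\ Z\succeq0}\ &\operatorname{Tr}Z-\log\det W+\log\det W_{k-1}\\ \text{s.t. }\ &W\succeq I,\quad W\succeq P_k,\\ &W-W_{k-1}\preceq Z+A_kUYU^\top A_k^\top-\rho\,UYU^\top .\end{aligned}$$
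There is no duality gap, because for fixed $W$ the constraints on $(Y,Z)$ are strictly feasible. Solving step $j$ to additive accuracy $\eta_j$ adds only $\sum_{j\le k}\eta_j$ to the argument of $R$ in (9).

When $\delta$ is not small, a Riccati recursion is already adequate.

**Lemma 4.** If $\delta>0$, the rule $W_0=I$, $W_k=P_k+I$ satisfies $W_k\preceq\delta^{-1}N_k^{-1}$ for every reference.

*Proof:* The claim holds at $k=0$. If it holds at $k-1$, then (4) and Lemma 1 give $P_k\preceq(1-\delta)\delta^{-1}N_k^{-1}$. Add $I\preceq N_k^{-1}$. ∎

### C. Stochastic Stability Analysis

**Corollary 1.** Suppose that the data and noise satisfy the assumptions of Lemma 2, and that $v/\delta<\infty$. Suppose that almost every realization of the data has a reference, which may depend on future noise. Then (3) holds under the update (8) with $\Lambda=\chi R(n\log\chi+nv/\delta)$.

*Proof:* The unique minimizer in (8) is a Borel function of $(W_{k-1},A_k,C_k)$. Apply Lemma 2 and (9). ∎

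For a given closed loop, the metric does not affect (1), so this bound holds without computing anything.

*Remark 3:* Suppose that a constant reference has contraction factor $\rho_*$ near one, and let $\chi\ge2$. Corollary 1 with $\rho=\rho_*$ gives a steady-state bound of order $n\chi\log\chi\cdot g^2/(1-\rho_*)$. Any choice $\rho=\rho_*/(1-\delta)<1$ requires $\delta<1-\rho_*$. Lemma 4 therefore gives at best order $\chi g^2/(1-\rho_*)^2$. On the system of Theorem 1, greedy certificates do no better than this.

## IV. Main Result 3: The Price of Causality

### A. A Reference Revealed One Sign at a Time

Choose integers $d\ge1$ and $p\ge J\ge1$ with $d+p<n$. Choose positive numbers $t_1,\dots,t_J,\sigma,\tau$ such that
$$\sigma\le1,\qquad\sqrt{\lceil d/p\rceil}\,\sum_jt_j\le\tau,\qquad(1+\tau)^4\le\sigma\chi . \tag{11}$$
Define
$$s_j=\sigma+\sum_{l\ge j}t_l^2,\qquad\gamma_j=\frac{t_j^2}{(1+\tau)^2s_j},\qquad\gamma=\min_j\gamma_j .$$

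**Lemma 5.** For every causal rule, there are data with a constant reference such that
$$\sup_k\frac{\lambda_{\max}(W_k)}\chi\ge\gamma\sum_{m=1}^{dJ}(1-\delta)^m\ge\frac\gamma4\min\{dJ,1/\delta\}. \tag{12}$$
If $J=1$ and $p=d$, all $C_k$ can be taken to be zero.

*Proof:* We construct a family of references indexed by signs. The data reveal each sign only after the rule has committed to a metric.

a) *The references.* Write $z=(a,b,c)\in\mathbb R^d\times\mathbb R^p\times\mathbb R^{n-d-p}$. Let $u_i$ and $f_i$ be the standard bases of $\mathbb R^d$ and $\mathbb R^p$, the latter indexed modulo $p$. For signs $\epsilon_{ij}\in\{\pm1\}$, define $\Theta$ and $N$ by
$$\Theta u_i=\sum_{j=1}^Jt_j\epsilon_{ij}f_{i+j},\qquad\|z\|_N^2=\frac{\|\Theta a+b\|^2+\sigma\|a\|^2}{(1+\tau)^2}+\frac{\|c\|^2}\chi .$$
For fixed $j$, the map $u_i\mapsto\epsilon_{ij}f_{i+j}$ has orthogonal rows of squared length at most $\lceil d/p\rceil$. Hence $\|\Theta\|\le\tau$. The shear $(a,b)\mapsto(a,\Theta a+b)$ and its inverse thus have norm at most $1+\tau$. The $(a,b)$ block of $N$ therefore lies between $\sigma(1+\tau)^{-4}I$ and $I$. By (11), $\chi^{-1}I\preceq N\preceq I$.

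Put
$$x_{ij}=\frac{1+\tau}{\sqrt{s_j}}\Big(u_i,\ -\sum_{l<j}t_l\epsilon_{il}f_{i+l},\ 0\Big),\qquad q_{ij}=(0,f_{i+j},0).$$
Since $J\le p$, the vectors $f_{i+1},\dots,f_{i+J}$ are orthonormal. For every choice of signs, it follows that
$$\|x_{ij}\|_N=1,\qquad q_{ij}^\top Nx_{ij}=\epsilon_{ij}\sqrt{\gamma_j}. \tag{13}$$
Fix also $x_*=(0,0,c_*)$ with $\|c_*\|^2=\chi$. Then $\|x_*\|_N=1$ and $Nx_*=x_*/\chi$.

b) *The data.* Number the pairs $(i,j)$ lexicographically by $m=1,\dots,dJ$. Write $x_m,q_m,\epsilon_m,\gamma^{(m)}$ for $x_{ij},q_{ij},\epsilon_{ij},\gamma_j$, and put $x_0=x_{dJ+1}=x_*$. A *round* consists of steps $m=0,\dots,dJ$, with
$$A=\sqrt{(1-\delta)\rho}\;x_{m+1}\xi_m^\top .$$
At step $0$, take $C=0$ and $\xi_0=x_*/\chi$. At step $m\ge1$, let $C$ be the orthogonal projector with kernel $\operatorname{span}\{x_m,q_m\}$. Let $\xi_m$ be the vector in this plane determined by
$$\xi_m^\top x_m=1,\qquad\xi_m^\top q_m=\epsilon_m\sqrt{\gamma^{(m)}}.$$
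If $J=1$ and $p=d$, then $\Theta^\top\Theta=t_1^2I$, so $Nx_m$ depends on no sign except $\epsilon_m$. In that case, take $C=0$ and $\xi_m=Nx_m$ instead.

In all cases, (13) gives $\xi_m^\top z=x_m^\top Nz$ on $\operatorname{Ker}C$. By the Cauchy–Schwarz inequality, $(N,N)$ satisfies (4) at every step, whatever the signs. Moreover, $x_m$ and $q_m$ involve only $\epsilon_1,\dots,\epsilon_{m-1}$, and the data of step $m$ involve only $\epsilon_1,\dots,\epsilon_m$.

c) *The signs.* Let $M\preceq I$ be the rule's metric just before step $m$, and put $r_m=\|x_m\|_M^{-2}$. Define $r_{dJ+1}$ in the same way after the last step. Lemma 1(b) gives
$$(1-\delta)(\xi_m^\top z)^2\le r_{m+1}\|z\|_M^2\qquad(z\in\operatorname{Ker}C). \tag{14}$$
At step $0$, the choice $z=x_0$ gives $r_1\ge(1-\delta)r_0$.

For $m\ge1$, causality implies that $M$ does not depend on $\epsilon_m$. We can therefore choose this sign so that $\epsilon_mx_m^\top Mq_m\le0$. For $z=r_mx_m+\epsilon_m\sqrt{\gamma^{(m)}}q_m$, we then have
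$$\xi_m^\top z=r_m+\gamma^{(m)},\qquad\|z\|_M^2\le r_m+\gamma^{(m)} .$$
Substitution in (14) yields
$$r_{m+1}\ge(1-\delta)(r_m+\gamma). \tag{15}$$

At the end of the round, $r_{dJ+1}=\|x_*\|_{W^{-1}}^{-2}\le\lambda_{\max}(W)/\chi$. Continue the data with $A_k=0$ and $C_k=0$. Iterating (15) proves the first inequality in (12). The second follows from $1-\delta\ge1/2$ and $1-\exp(-y)\ge\frac12\min\{y,1\}$ for $y\ge0$. ∎

### B. Drifting References

A reference that can drift may replace its signs, so that the round can be repeated.

**Lemma 6.** Let $n\ge3$, $\chi\ge2$, and $d=\lfloor(n-1)/2\rfloor$. Then
$$\mathcal P_0\ge\frac1{204}\min\{d,1/\delta\},\qquad\mathcal P_0\ge\frac1{816}\min\{dv/\delta,1/\delta\}.$$

*Proof:* Use the parameters
$$p=d,\qquad J=1,\qquad t_1=\tau=1/6,\qquad\sigma=1. \tag{16}$$
They satisfy (11) because $(7/6)^4<2$, and they give $\gamma=36/1813>1/51$. Lemma 5 proves the first bound. The second is trivial if $v=0$ and follows from the first if $d>1/\delta$. Assume therefore that $v>0$ and $d\le1/\delta$.

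Repeat the round indefinitely with new signs. Between rounds, insert $K=\lceil1/v\rceil$ idle steps with $C=0$ and
$$A=\sqrt{(1-\delta)\rho}\,x_*x_*^\top/\chi .$$
These data involve no signs. By Lemma 1(b) with $z=x_*$, each idle step multiplies $r=\|x_*\|_M^{-2}$ by at least $1-\delta$.

Once all signs have been chosen, define the reference on the idle steps by linear interpolation between the references of adjacent rounds. Its $c$ block is constant and decoupled from the rest, so the contraction inequality in (4) holds. Its $(a,b)$ block lies between $I/2$ and $I$, and changes by at most $1/(2K)$ in norm per step. The drift constraint in (4) therefore holds as well.

Let $T=K+d+1$. By (15) and (12), an idle period followed by a round replaces $r$ by at least $(1-\delta)^Tr+\gamma d/4$. If $\delta=0$, then $r\to\infty$. Otherwise, $1-(1-\delta)^T\le\delta T$ and $T\le3d+1/v$ give
$$\sup r\ge\frac{\gamma d}{4\delta T}\ge\frac{\gamma}{16\delta}\min\{1,dv\}.\qquad∎$$

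### C. Optimality of the Update

**Theorem 3.** Let $n\ge3$, $\chi\ge2$, $v\ge0$, and $\delta\in[0,1/2]$. Put
$$Q=\min\{n\log\chi+nv/\delta,\ 1/\delta\}.$$
There is a universal constant $c_0>0$ for which the following hold.

(a) $c_0\min\{n+nv/\delta,1/\delta\}\le\mathcal P_0\le\mathcal P\le3Q$. In particular, both prices are infinite if $v>0$ and $\delta=0$.

(b) If $\chi\le2^n$, then $c_0Q\le\mathcal P\le3Q$.

(c) If $\chi\to\infty$ and $\log\chi=o(n)$, then $\mathcal P(n,\chi,0,0)=(1+o(1))\,n\log\chi$.

*Proof:* a) We have $R(b)\le2+3b/2\le3b$ for $b\ge3\log2$. The upper bound thus follows from Theorem 2 and Lemma 4. For the lower bound, use Lemma 6, the estimate $\lfloor(n-1)/2\rfloor\ge n/4$, and
$$\max\{\min\{y_1,y_3\},\min\{y_2,y_3\}\}\ge\tfrac12\min\{y_1+y_2,y_3\}\qquad(y_i\ge0). \tag{17}$$

b) For $\chi<64$, part (a) suffices after decreasing $c_0$. For $\chi\ge64$, take
$$d=p=\lfloor(n-1)/2\rfloor,\quad J=\min\{d,\lfloor\log_4\chi\rfloor-2\},\quad t_j=2^{-j},\quad\sigma=4^{-J},\quad\tau=1 .$$
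Then (11) holds. Also $s_j\le\frac73\,4^{-j}$, so $\gamma\ge3/28$. Since $64\le\chi\le2^n$, we have $J\ge\frac14\log_4\chi$. Lemma 5 bounds $\mathcal P$ below by a universal multiple of $\min\{n\log\chi,1/\delta\}$. Combine this with Lemma 6 through (17).

c) Theorem 2 gives $\mathcal P\le R(n\log\chi)=(1+o(1))n\log\chi$. For the converse, fix $\eta\in(0,1/2)$ and take
$$p=\lceil\eta n\rceil,\quad d=n-p-1,\quad\tau=\eta,\quad t_j^2=\frac{\eta^5}4(1-\eta)^{j-1},\quad\sigma=\frac{\eta^4}4(1-\eta)^J,$$
where $J$ is the largest integer with $\sigma\chi\ge(1+\eta)^4$. Then $J\sim\log\chi/\log\frac1{1-\eta}$, so eventually $1\le J\le p$.

We have $\lceil d/p\rceil\le1/\eta$ and
$$\sum_jt_j\le\frac{\eta^{5/2}}{2(1-\sqrt{1-\eta})}\le\eta^{3/2},$$
so (11) holds. Furthermore, $s_j=t_j^2/\eta$, and hence $\gamma=\eta/(1+\eta)^2$. The first inequality in (12), with $\delta=0$, gives
$$\liminf\frac{\mathcal P}{n\log\chi}\ge\frac{(1-\eta)\,\eta}{(1+\eta)^2\log\frac1{1-\eta}}.$$
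The right-hand side tends to one as $\eta\to0$. ∎

*Remark 4:* The signs chosen in Lemma 5 do not change if all $W_k$ are multiplied by one positive constant. The lower bounds therefore also hold for the ratio $\sup_k\lambda_{\max}(W_k)/\inf_k\lambda_{\min}(W_k)$, without the normalization $W_k\succeq I$.

### D. Necessity of the Dimension Factor in the Mean Squared Error

One might hope that the loss concerns only certificates, and that (3) remains true with $\Lambda=\chi$. This fails even when every realization has a constant reference.

**Proposition 2.** Let $n\ge5$, $\chi\ge2$, $d=\lfloor(n-1)/2\rfloor$, $\rho=1-1/d$, and $v=\delta=0$. There is a system (1) satisfying the assumptions of Corollary 1, with $C_k=0$, $e_0=0$, and $g=1$, for which
$$E\|e_{d+1}\|^2\ge\frac n{816}\cdot\frac{\chi g^2}{1-\rho}.$$
Its matrix $A_k$ is a function of $k$ and $e_{k-1}$.

*Proof:* Use one round with the parameters (16) and independent fair signs, step $m$ being time $m+1$. Take $w_m=\epsilon_mq_m$ for $m\le d$, and $w_m=0$ afterward. By (13) and induction, for $1\le m\le d$,
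$$e_m=\mu_mx_m+\epsilon_mq_m,\qquad\mu_1=0,\qquad\mu_{m+1}=\sqrt\rho\,(\mu_m+\sqrt\gamma).$$
Since $\epsilon_m=q_m^\top e_m$, the matrix $A_{m+1}$ is a function of $m$ and $e_m$.

Finally, $e_{d+1}=\mu_{d+1}x_*$, with $\mu_{d+1}\ge d\sqrt\gamma\,\rho^{d/2}\ge d\sqrt\gamma/2$. Thus $\|e_{d+1}\|^2\ge\gamma\chi d^2/4$. Use $\gamma>1/51$ and $d=1/(1-\rho)\ge n/4$. ∎

## V. Main Result 4: Measurement Noise and Backward Differences

In this section $v=\delta=0$. The proof of Theorem 2 uses only three facts: the feasible matrices $W$ form a closed convex set, the candidate references form a compact convex set, and the conclusion of Lemma 3 holds. We verify these facts in two further settings.

### A. Observers with Noisy Measurements

Suppose that the noise in (1) has the form $(G_k-L_kH_k)w_k$. Replace the second inequality in (2) by the Riccati inequality
$$\rho^{-1}F_kW_{k-1}F_k^\top+(G_k-L_kH_k)(G_k-L_kH_k)^\top\preceq W_k. \tag{18}$$

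**Proposition 3.** Suppose that a constant matrix $X$ with $I\preceq X\preceq\chi I$ satisfies (18), in place of both $W_{k-1}$ and $W_k$, for all $k$ and some gains. Then a convex update using only $W_{k-1}$ and the current matrices satisfies (18) with $I\preceq W_k\preceq R(n\log\chi)X$.

*Proof:* Inequality (18) is Lemma 1(a) for
$$A=[A_k\ \ \sqrt\rho\,G_k],\qquad C=[C_k\ \ \sqrt\rho\,H_k],\qquad W'=\operatorname{diag}(W_{k-1},I).$$
The feasible set is therefore closed and convex. By Lemma 1(b), the condition on $N=X^{-1}$ is
$$\|Az\|_N^2\le\rho\|z\|_{\operatorname{diag}(N,I)}^2\qquad(z\in\operatorname{Ker}C).$$
Together with $0\preceq N\preceq I$, this defines a compact convex set. The proof of Lemma 3 applies with $N'=\operatorname{diag}(N,I)$ and a rectangular $T$. Since $\varphi(1)=0$, we have $D(N',W')=D(N,W_{k-1})$. Now apply the proof of Theorem 2 to the bracket $\ell(N,W)-\ell(N,W_{k-1})$. ∎

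### B. Backward Differences

For a given continuous-time closed loop with rate $\alpha$, put $\bar A_k=A(t_k)+\alpha I$. The backward-difference constraints are
$$W_k\succeq I,\qquad(W_k-W_{k-1})/h\succeq\bar A_kW_k+W_k\bar A_k^\top. \tag{19}$$

**Proposition 4.** Suppose that some $N$ with $\chi^{-1}I\preceq N\preceq I$ satisfies $N\bar A_k+\bar A_k^\top N\preceq0$ for all $k$. For every $h>0$, a convex update using only $W_{k-1}$, $\bar A_k$, and $h$ satisfies (19) with $W_k\preceq R(n\log\chi)N^{-1}$.

*Proof:* The constraints (19) define a closed convex set. The candidates are the matrices $0\preceq N\preceq I$ with $N\bar A_k+\bar A_k^\top N\preceq0$, and they form a compact convex set. It remains to prove the conclusion of Lemma 3 for a candidate $N\succ0$.

Put $G=N^{1/2}\bar A_kN^{-1/2}$, so that $G+G^\top\preceq0$. Define
$$S'=N^{1/2}W_{k-1}N^{1/2},\qquad V=\int_0^\infty\frac{\exp(-t/h)}h\,\exp(tG)(S'-I)_+\exp(tG^\top)\,dt .$$
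Integration by parts gives $V-h(GV+VG^\top)=(S'-I)_+$. Hence $S=I+V$ satisfies
$$S-h(GS+SG^\top)\succeq I+(S'-I)_+\succeq S',$$
and $W=N^{-1/2}SN^{-1/2}$ satisfies (19).

The function $\Phi(V)=\operatorname{Tr}V-\log\det(I+V)$ is convex and increases with each eigenvalue of $V\succeq0$. Since $\|\exp(tG)\|\le1$, Jensen's inequality and the eigenvalue comparison in Lemma 3 give
$$D(N,W)=\Phi(V)\le\Phi\big((S'-I)_+\big)\le D(N,W_{k-1}).\qquad∎$$

## VI. Conclusion

Greedy selection of a contraction metric can lose an unbounded factor even when a constant metric exists. For given closed loops and observers with such a metric, changing the objective reduces the loss to $R(n\log\chi)$, with no sacrifice of rate and no added memory. For observers, this is asymptotically optimal as $\chi\to\infty$ with $\log\chi=o(n)$. Against drifting references with $n\ge3$ and $\chi\ge2$, every causal rule must give up some rate to keep its condition number uniformly bounded. The main remaining question is whether the price for given closed loops with constant references has order $n$, order $n\log\chi$, or an order in between.

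## Appendix: Proof of Proposition 1

A symmetric $2\times2$ matrix with a positive $(1,1)$ entry becomes positive definite when $\nu BB^\top$ is added with $\nu$ large. This remains true after a perturbation of size $O(1/\nu)$. Note also that $(AW+WA^\top)_{11}=2W_{12}$.

Choose $W\succeq I$ with $-W_{12}>\alpha W_{11}$, and choose $\tilde\gamma\in(2\alpha W_{11},-2W_{12})$. For large $\nu$, this gives a constant solution of the constraints of (6).

For the divergence, let $a_k=(W_k)_{11}$ and $\bar a=a_{k-1}/(1-2\alpha h)$. The assumption on $h$ gives $h\le0.1$ and $1-2\alpha h\ge0.8$. For any $t>\bar a$, the point
$$W=tI,\qquad\Lambda=t,\qquad\tilde\gamma=2\alpha t+2\alpha_gt^2/\nu$$
is feasible for all large $\nu$. The infimum in (6) is thus at most $\bar a$, so the selected point has $\Lambda\le(1+h^2)\bar a$.

Write $|(W_k)_{12}|=\beta h\bar a$. The $(1,1)$ entries of the last two constraints give $\tilde\gamma\ge2\alpha a_k$ and
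$$(1-2\alpha h)a_k\ge a_{k-1}+2h(W_k)_{12}.$$
Therefore $a_k\ge\bar a(1-2.5\beta h^2)$.

Since $0\preceq W_k\preceq\Lambda I$, we also have $(W_k)_{12}^2\le(\Lambda-a_k)\Lambda$. This yields $\beta^2\le1.01(1+2.5\beta)$, and hence $\beta\le3$. Using $h\le\alpha/10$, we conclude that
$$a_k\ge\frac{1-7.5h^2}{1-2\alpha h}\,a_{k-1}\ge\frac{1-\alpha h}{1-2\alpha h}\,a_{k-1}\ge(1+\alpha h)\,a_{k-1}.$$
The result follows from $a_0\ge1$. ∎

## References

[1] H. Tsukamoto and S.-J. Chung, "Robust controller design for stochastic nonlinear systems via convex optimization," *IEEE Trans. Autom. Control*, vol. 66, 2021. arXiv:2006.04359.

[2] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[3] Q.-C. Pham, N. Tabareau, and J.-J. E. Slotine, "A contraction theory approach to stochastic incremental stability," *IEEE Trans. Autom. Control*, vol. 54, 2009.

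[4] A. P. Dani, S.-J. Chung, and S. Hutchinson, "Observer design for stochastic nonlinear systems via contraction-based incremental stability," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[5] H. Tsukamoto and S.-J. Chung, "Neural contraction metrics for robust estimation and control: A convex optimization approach," *IEEE Control Syst. Lett.*, vol. 5, 2021. arXiv:2006.04361.

[6] H. Tsukamoto, S.-J. Chung, and J.-J. E. Slotine, "Contraction theory for nonlinear stability analysis and learning-based control: A tutorial overview," *Annu. Rev. Control*, vol. 52, 2021.

[7] J. Deyst and C. Price, "Conditions for asymptotic stability of the discrete minimum-variance linear estimator," *IEEE Trans. Autom. Control*, vol. 13, 1968.

[8] K. Reif and R. Unbehauen, "The extended Kalman filter as an exponential observer for nonlinear systems," *IEEE Trans. Signal Process.*, vol. 47, 1999.

[9] A. Weiss, I. Kolmanovsky, and D. S. Bernstein, "Forward-integration Riccati-based output-feedback control of linear time-varying systems," in *Proc. Amer. Control Conf.*, 2012.

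[10] G. Qu, Y. Shi, S. Lale, A. Anandkumar, and A. Wierman, "Stable online control of linear time-varying systems," in *Proc. Learning for Dynamics and Control*, 2021.

[11] J. Yu, V. Gupta, and A. Wierman, "Online adversarial stabilization of unknown linear time-varying systems," arXiv:2304.02878, 2023.

[12] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, vol. 26, 1989.

[13] Y. Makarychev, N. S. Manoj, and M. Ovsiankin, "Streaming algorithms for ellipsoidal approximation of convex polytopes," in *Proc. Conf. Learning Theory*, 2022. arXiv:2206.07250.

[14] A. Rakhlin, O. Shamir, and K. Sridharan, "Relax and randomize: From value to algorithms," in *Adv. Neural Inf. Process. Syst.*, 2012.

[15] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.
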